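\documentclass[12pt]{iopart}
\begin{document}
\paper{Correlations in a Coulomb gas with a test charge, read off from
their zeros}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Schomerus (2008) evaluated the mean elementary symmetric functions
$\langle a_n\rangle$ of a Coulomb gas on the unit circle, at inverse
temperature $2$ and with a fixed test charge $\xi\geq 0$. I give a short,
self-contained proof of his formula that needs almost no calculation. For
positive integer $\xi$, antisymmetry forces $(-1)^n\langle a_n\rangle$ to
be a polynomial in $n$ whose zeros are all known in advance. Rational
dependence on $\xi$ then gives the formula for every real $\xi>-1/2$.
\end{abstract}

\section{Purpose and result}
In their work on timelike boundary Liouville theory, Jokela, J{\"a}rvinen
and Keski-Vakkuri \cite{jokela} were led to a gas of $N\geq1$ unit charges
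at angles $t_i$ on a circle, with a test charge $\xi$ held at the angle
$\tau$. Put $z_i=\rme^{\rmi(t_i-\tau)}$ and
$\Delta(z_1,\ldots,z_N)=\prod_{i<j}(z_i-z_j)$. Averages in this gas are
\begin{equation}\fl
\langle f\rangle=\frac{1}{Z}\int f\,|\Delta(z_1,\ldots,z_N)|^2
\prod_{i=1}^N\rmd\mu(z_i),
\qquad
\rmd\mu(\rme^{\rmi t})=|1-\rme^{\rmi t}|^{2\xi}\,\frac{\rmd t}{2\pi},
\label{eq:average}
\end{equation}
with $Z$ fixed by $\langle1\rangle=1$. Throughout, $\xi$ is real and
$\xi>-1/2$, so that $0<Z<\infty$. The observables of interest are $a_0=1$
and
\begin{equation}
a_n=\sum_{i_1<\cdots<i_n}z_{i_1}\cdots z_{i_n},\qquad n=1,\ldots,N.
\end{equation}

The purpose of this note is to give a simple proof that, for
$0\leq n\leq N$ and $\xi>-1/2$,
\begin{eqnarray}
\langle a_n\rangle
&=&(-1)^n\,\frac{(N-n+1)^{(\xi)}\,(n+1)^{(\xi-1)}}
{(N+1)^{(\xi)}\,(1)^{(\xi-1)}}
\label{eq:result}\\
&=&(-1)^n{N\choose n}\prod_{j=0}^{n-1}\frac{\xi+j}{\xi+N-j}.
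\label{eq:rational}
\end{eqnarray}
Here $(x)^{(y)}=\Gamma(x+y)/\Gamma(x)$. The second line rewrites the first
by means of $\Gamma(x+1)=x\Gamma(x)$, and supplies its value at the
removable singularity $\xi=0$. The formula is due to Schomerus
\cite{schomerus}, who stated it for $\xi\geq0$. Its case $n=1$ settles the
conjecture $\langle{\rm Re}\,a_1\rangle=-\xi N/(N+\xi)$ of \cite{jokela}.

The proof in \cite{schomerus} passes through determinants of binomial
coefficients and the inverse of a Toeplitz matrix, and ends by checking
the formula against the Szeg\H{o} recursion. Two other routes are
available. One uses Heine's formula \cite{szego} to reduce the problem to
finding the orthogonal polynomials of $\mu$. These are Askey's
hypergeometric polynomials \cite{askey}, which can be obtained from a beta
integral and hypergeometric identities, from ladder operators
\cite{basor}, or from the Duduchava--Roch factorization (see
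\cite{garcia}). The other is Aomoto's method \cite{aomoto}, which
integrates the many-body weight by parts against a well-chosen multiplier
and symmetrizes the singular pair terms to get a recurrence. It is
formulated on an interval, and must be either repeated on the circle or
transferred to it \cite{forrester}. Unlike the present argument, it works
at every temperature.

My starting point is to regard (\ref{eq:result}) as a function of $n$. For
positive integer $\xi$ it is, apart from the alternating sign, a
polynomial in factorized form, and I show directly that the average has
the same degree and the same zeros. No candidate solution or multiplier
has to be guessed, and no sum, determinant or integral is evaluated. The
only formula from calculus is the reduction formula for powers of the
sine, which serves to reach the remaining values of $\xi$. The ingredients
are classical and are credited where they occur; the simplification lies
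in their combination.

\section{Reformulation in terms of $N+1$ charges}
Let $p_n=(-1)^n\langle a_n\rangle$ for $0\leq n\leq N$, and $p_n=0$ for
all other integers $n$. Then $p_0=1$ and
\begin{equation}
P(z)\equiv\left\langle\prod_{i=1}^N(z-z_i)\right\rangle
=\sum_n p_n z^{N-n}.
\label{eq:pol}
\end{equation}
We need one property of this polynomial,
\begin{equation}
\int P(z)\,z^{-k}\,\rmd\mu(z)=0,\qquad k=0,\ldots,N-1.
\label{eq:gap}
\end{equation}
This is the circular form of Heine's observation \cite{szego}, and follows
from the usual antisymmetry argument. Treat the argument of $P$ as the
position $z_0$ of one more unit charge. Since
$\Delta(z_0,\ldots,z_N)=\Delta(z_1,\ldots,z_N)\prod_{i=1}^N(z_0-z_i)$, the
left-hand side of (\ref{eq:gap}) equals
\begin{equation}
\frac{1}{Z}\int\Delta(z_0,\ldots,z_N)\;
\overline{z_0^k\,\Delta(z_1,\ldots,z_N)}\;\prod_{i=0}^N\rmd\mu(z_i).
\end{equation}
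Expand the polynomial under the bar into monomials. Each monomial has
$N+1$ exponents, all in $\{0,\ldots,N-1\}$, so two of them coincide.
Exchanging the two corresponding variables preserves the monomial and the
measure, but reverses the sign of $\Delta(z_0,\ldots,z_N)$. Every monomial
therefore contributes zero, which proves (\ref{eq:gap}).

\section{Integer test charge}
\label{sec:integer}
Let $\xi$ be a positive integer. On the unit circle
$|1-z|^{2\xi}=(2-z-z^{-1})^\xi$, and multiplying (\ref{eq:pol}) by
$2-z-z^{-1}$ replaces $p_n$ by $2p_n-p_{n+1}-p_{n-1}$, which is minus its
second difference. Multiplication by the weight thus takes differences of
order $2\xi$. (Hoskins and Ponzo \cite{hoskins} used this reading of the
binomial coefficients to invert the band matrix that also appears in
\cite{schomerus}.)

By (\ref{eq:gap}), the coefficient of $z^{N-n}$ in $(2-z-z^{-1})^\xi P(z)$
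is zero for $n=1,\ldots,N$. In other words, all $N$ differences of order
$2\xi$ of the sequence
\begin{equation}
(p_{1-\xi},\ldots,p_{N+\xi})
=(\underbrace{0,\ldots,0}_{\xi-1},\,1,\,p_1,\ldots,p_N,\,
\underbrace{0,\ldots,0}_{\xi})
\label{eq:sequence}
\end{equation}
vanish. Hence this sequence is given by a polynomial in $n$ of degree at
most $2\xi-1$. (The polynomial interpolating the first $2\xi$ terms obeys
the same difference equations, and these determine the later terms one by
one.)

But (\ref{eq:sequence}) displays $2\xi-1$ zeros of this polynomial, so
\begin{equation}
p_n=C\prod_{j=1}^{\xi-1}(n+j)\prod_{j=1}^{\xi}(N+j-n),
\qquad 0\leq n\leq N.
\end{equation}
With the constant $C$ fixed by $p_0=1$, this is (\ref{eq:result}).

\section{Real test charge}
It remains to show that $\langle a_n\rangle$ is a rational function of
$\xi$. Extending an identity by rationality is a standard device; see
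\cite{gessel}, where it is combined with a count of zeros in the exponents
of related constant-term identities.

Consider the moments $c_k(\xi)=\int z^k\,\rmd\mu(z)$, which satisfy
$c_{-k}=c_k$. Because $z^k+z^{-k}$ is a polynomial in
$2-z-z^{-1}=|1-z|^2$, the moment $c_k(\xi)$ is a linear combination of
$c_0(\xi),\ldots,c_0(\xi+|k|)$ with constant coefficients. Wallis'
reduction formula, applied to
$c_0(\xi)=\pi^{-1}\int_0^\pi(2\sin s)^{2\xi}\,\rmd s$, reads
\begin{equation}
c_0(\xi+1)=\frac{4\xi+2}{\xi+1}\,c_0(\xi),\qquad \xi>-1/2.
\end{equation}
Hence every ratio $c_k/c_0$ is rational in $\xi$.

On the unit circle, $|\Delta|^2$ and $a_n|\Delta|^2$ are Laurent
polynomials in $z_1,\ldots,z_N$ that do not depend on $\xi$. Termwise
integration in (\ref{eq:average}) therefore expresses $Z/c_0^N$ and
$Z\langle a_n\rangle/c_0^N$ as fixed polynomials in the ratios $c_k/c_0$.
As $Z>0$, their quotient $\langle a_n\rangle$ is a rational function on
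$\xi>-1/2$. By section \ref{sec:integer} it agrees with the rational
function (\ref{eq:rational}) at every positive integer, so the two are
identical. This establishes (\ref{eq:result}) and (\ref{eq:rational}) for
all $0\leq n\leq N$ and all real $\xi>-1/2$.

\end{document}
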